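# Completing the strong separations of uniform inductive learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to produce a learner for that class. Zilles proved that most of the classical inference types remain strongly separated in this setting. When the hypothesis space may be chosen freely for each class, her theorem does not cover total or convergently incorrect intermediate hypotheses. She left open whether these constraints restrict the uniform learning of classes which individually admit them.

We show that they do. More generally, for each of her types $J$ below behaviourally correct learning we construct one decidable set of descriptions of $J$-learnable classes. It defeats uniform $J$-learning with freely chosen hypothesis spaces, and it is uniformly learnable with prescribed hypothesis spaces under every type not contained in $J$.

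A theorem on merging infinitely many learners shows that the new witnesses cannot be made much simpler. Together, the results determine which combinations of inference types can succeed on a description set in each of the three models of uniform learning.

## 1 Introduction

A model of learning by induction has to specify

- which *objects* are to be learned and how data about them arrive,
- which devices are admitted as *learners*,
- how their outputs are interpreted, that is, the *hypothesis space*, and
- when a sequence of hypotheses counts as a *success*.

In Gold's model [8] the objects are recursive functions. A computable learner reads the values of such a function one by one and must converge to a program for it. One may ask for more, for instance that no intermediate hypothesis contradicts the data. Each criterion defines an *inference type*, the collection of all classes learnable under it.

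If $J$ is more demanding than $I$, one wants to know what is gained by passing from $J$ to $I$. Case, Chen and Jain [5] speak of a *strong separation* if there is a gain whatever one has to learn already: each class in $J$ can be enlarged to a class in $I\setminus J$. Related questions on enlarging classes are studied in [9], and [1] compares types within a fixed hypothesis space. For general background see [14].

In *uniform learning* a single meta-learner gets a description of a class and must then act as a learner for it, cf. [2,10,11,15]. There are three models. The hypothesis space is given by the description itself ($resUni$), is a fixed acceptable numbering ($Uni$), or merely has to exist for each description ($extUni$). A separation of $I$ from $J$ is *non-trivial* if each described class is $J$-learnable, so that only the lack of uniformity causes the failure.

Building on [16,17], Zilles [18, Theorems 24, 25, 27] proved non-trivial strong separations for uniform learning. For almost every pair $(I,J)$ with $I\setminus J\neq\emptyset$ she found an r.e. description set whose addition preserves uniform $I$-learnability and destroys uniform $J$-learnability. The set depends on the pair and on the model.

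In the extended model her theorem excludes $J=Total$ (all hypotheses are total) and $J=Cex$ (every wrong hypothesis has a wrong value). Her witnesses describe finite classes, and for these $extUniTotal$, $extUniCex$ and $extUniEx$ coincide. Whether infinite classes permit a non-trivial separation is left open in [18, after Fact 28]. We know of no later solution.

The present paper improves these results in three ways.

Firstly, the open cases are settled. The three types are strongly separated by descriptions of $Total$-learnable classes in which all functions, with at most one exception, have finite support. The difficulty is that infinitely many hypothesis spaces have to be defeated while the class stays simple. We overcome it by a priority argument.

Secondly, the witness no longer depends on $I$ or on the model. For every $J$ below $Bc$,

*one decidable description set lies outside $extUniJ$ and inside $resUniI$ for all $I$ with $I\setminus J\ne\emptyset$.*

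This yields a complete list of the combinations of types under which a description set can be uniformly learnable.

Thirdly, we show how far the coincidence for finite classes extends. It persists whenever each class has a $Total$-learner whose number of mind changes is recursively bounded in the first datum. Our witnesses have limiting recursive bounds of this kind.

Sections 2 and 3 contain definitions and tools. Section 4 proves the coincidence result, and Section 5 the separations.

## 2 Preliminaries

### 2.1 Notations

For recursion theory we refer to [12]. We write $\subset$ for proper inclusion and $\langle\cdot,\cdot\rangle$ for Cantor's pairing function.

Finite sequences $\sigma,\rho$ of natural numbers are identified with their codes. A sequence $\sigma$ of length $|\sigma|$ is also regarded as a function on $\{0,\dots,|\sigma|-1\}$, and functions are identified with their graphs. Let $f[n]=(f(0),\dots,f(n))$. We write $f=^*g$ if $f$ and $g$ differ at only finitely many arguments.

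$FS$ is the class of functions of finite support, that is, of the form $\sigma0^\infty$. Fix a canonical bijective coding $g\mapsto\ulcorner g\urcorner$ of $FS$ by the natural numbers.

A *numbering*, or *hypothesis space*, is a two-place partial-recursive function $\psi$, and $\psi_h(x)=\psi(h,x)$. Fix an acceptable numbering $\tau$.

### 2.2 Inductive inference models

An *inductive inference machine* (IIM) is a possibly partial algorithm which maps finite sequences to numbers or to the sign '?'. We write $M(\sigma)\!\downarrow$ if $M$ returns a *number* on $\sigma$.

**Definition 1** *Let $C$ be a class of recursive functions, $\psi$ a hypothesis space and $M$ an IIM. For $f\in C$ put $h_n=M(f[n])$. Then $M$ is an $I$-learner for $C$ with respect to $\psi$ if, for every $f\in C$, all $h_n$ are numbers and the following holds.*

- *$I=Ex$: the $h_n$ converge to some $h$ with $\psi_h=f$.*
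- *$I=Bc$ (or $Bc^*$): $\psi_{h_n}=f$ (or $\psi_{h_n}=^*f$) for almost all $n$.*
- *$I=Cons$: as for $Ex$, and $f[n]\subseteq\psi_{h_n}$ for all $n$.*
- *$I=Conf$: as for $Ex$, and for all $x\le n$ the value $\psi_{h_n}(x)$ is undefined or equals $f(x)$.*
- *$I=Total$: as for $Ex$, and every $\psi_{h_n}$ is total.*
- *$I=Cex$: as for $Ex$, and no $\psi_{h_n}$ is a proper subfunction of $f$.*

*For $I=Ex_m$ a finite initial block of outputs '?' is allowed. The remaining outputs must satisfy the $Ex$-condition with at most $m$ mind changes.*

The symbol $I$ also denotes the collection of classes having an $I$-learner. Put
$$\mathbb I=\{Ex,Bc,Bc^*,Cons,Conf,Cex,Total\}\cup\{Ex_m\mid m\ge0\}.$$
Every finite class belongs to $Ex_0$. The following summary is taken from [18, Theorem 8]; its sources include [3,4,6,7].

**Fact 2** *The inclusions among the types in $\mathbb I$ are exactly those which follow from*
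$$Ex_m\subset Ex_{m+1}\subset Ex\subset Bc\subset Bc^*,\qquad Cons\subset Conf\subset Ex,\qquad Total\subset Cex\subset Ex \tag{$*$}$$
*and from $Ex_0\subset Total\subset Cons$.*

For the inclusions in $(*)$ the learner and the hypothesis space can be kept, except that '?' may have to be replaced by $0$.

## 3 The model of uniform learning

### 3.1 Definitions

Let $\varphi^0,\varphi^1,\dots$ be an acceptable enumeration of all numberings. The *recursive core* of a numbering is the class of total functions it enumerates. The core of $\varphi^d$ is denoted by $R_d$, and $d$ is called a *description*. A *meta-IIM* $M$ takes a description as an additional input. Fixing this input as $d$ gives the IIM $M_d$.

**Definition 3** [18] *Let $I\in\mathbb I$. A set $D$ of descriptions belongs to $resUniI$, $UniI$ or $extUniI$ if there is a meta-IIM $M$ such that, for every $d\in D$, $M_d$ is an $I$-learner for $R_d$ with respect to $\varphi^d$, to $\tau$, or to some hypothesis space, respectively.*

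The letter $X$ ranges over the models $resUni$, $Uni$ and $extUni$. Each collection $XI$ is closed under subsets, and $resUniI\subseteq UniI\subseteq extUniI$.

**Definition 4** *For $I,J\in\mathbb I$ let $I\le_X J$ mean $I\subseteq J$, with the following changes.*

- *For $X=resUni$ the pair $(Ex_0,Total)$ is removed.*
- *For $X=extUni$ the pairs $(Total,Cons)$ and $(Total,Conf)$ are removed, and $(Bc^*,Bc)$ is added.*

### 3.2 Helpful results

The first lemma collects elementary inclusions, for which no novelty is claimed.

**Lemma 5** *Let $I\le_XJ$ and $D\in XI$. If $(I,J)=(Bc^*,Bc)$, assume also that $R_d\in Bc$ for all $d\in D$. Then $D\in XJ$.*

*Proof.* The inclusions $(*)$ hold in every model. By transitivity the following cases remain. Let $M$ witness $D\in XI$, and let $d\in D$ and $f\in R_d$.

*$(Ex_0,Total)$ and $(Ex_0,Cons)$ for $Uni$ and $extUni$.* Replace an output '?' on $f[n]$ by a program for $f[n]0^\infty$. In the extended model, interleave the hypothesis space with an enumeration of $FS$ for this purpose.

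*$(Ex_0,Cons)$ for $resUni$.* Replace '?' on $f[n]$ by the first $h$ found with $f[n]\subseteq\varphi^d_h$.

*$(Ex_0,Cex)$ for $resUni$.* Replace '?' by the first $h$ found such that $M_d(\rho)=h$ for some non-empty sequence $\rho\subseteq\varphi^d_h$. The search succeeds, since the hypothesis of $M_d$ on $f$ qualifies. If $\varphi^d_h\subseteq f$, then $M_d$ returns $h$ on $f$, so $h$ is correct.

*$(Total,Cons)$ for $resUni$ and $Uni$.* Consistency of a total hypothesis with $f[n]$ can be tested. If the test fails, search for a consistent program and return that instead.

*$(Bc^*,Bc)$ for $extUni$* (see [15]). Return $f[n]$ itself. If $N$ is a $Bc$-learner for $R_d$ with respect to $\psi$, interpret the hypothesis $\sigma$ as $\psi_{N(\sigma)}$. □

The second lemma is the fixed point argument of [18]. Padding makes the resulting sets decidable.

**Lemma 6** *Suppose a program for a numbering $\eta^{k,e}$ can be computed from $k$ and $e$. Then there are description sets $P_0,P_1,\dots$ such that*

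*(1) each $d\in P_k$ satisfies $\varphi^d=\eta^{k,e}$ for some $e$;*

*(2) for each $k$ and each meta-IIM $M$ there are $d\in P_k$ and a program $e$ for $M_d$ with $\varphi^d=\eta^{k,e}$;*

*(3) $\bigcup_{k\in K}P_k$ is recursive for every recursive set $K$.*

*Proof.* Let $M^0,M^1,\dots$ be an effective list of all meta-IIMs, and let $e(i,d)$ be a program for $M^i_d$, computed from $i$ and $d$. Choose a recursive function $pad$ with $\varphi^{pad(d,z)}=\varphi^d$ and $pad(d,z)\ge z$. The recursion theorem with parameters gives a recursive $q$ such that
$$\varphi^{q(z)}=\eta^{k,\,e(i,\,pad(q(z),z))}\qquad\text{for all }z=\langle k,i\rangle .$$
Put $p(z)=pad(q(z),z)$ and $P_k=\{p(\langle k,i\rangle)\mid i\ge0\}$. Then (1) and (2) hold, and (3) follows from $p(z)\ge z$. □

## 4 Results on learning of unions

Decidable sets can always be added to a uniform learning problem.

**Lemma 7** [18, Theorem 17(1)] *If $D,D'\in XI$ and $D'$ is recursive, then $D\cup D'\in XI$.*

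*Proof.* Test whether $d\in D'$ and call the corresponding meta-IIM. □

For $Cex$ and $Total$, the extended model even allows infinitely many machines to be merged without knowing which of them is appropriate. Recording the outputs of two machines in one hypothesis is an idea from [18, Theorem 19]. Here the number of machines recorded depends on the target function.

**Theorem 8** *Let $J\in\{Cex,Total\}$ and $D\in extUniEx$. Let $N^0,N^1,\dots$ be an effective sequence of meta-IIMs returning numbers on all inputs. Suppose that, for each $d\in D$,*

*(1) every $N^j_d$ converges on every $f\in R_d$, and*

*(2) some $N^j_d$ is a $J$-learner for a cofinite subclass of $R_d$ with respect to some hypothesis space.*

*Then $D\in extUniJ$.*

*Proof.* Let $E$ witness $D\in extUniEx$. Define $M_d(f[n])$ as the code of
$$\bigl(e,\;N^0_d(f[n]),\dots,N^e_d(f[n])\bigr),\qquad\text{where } e=E_d(f[n]).$$
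Fix $d\in D$. By (1), $M_d$ converges on each $f\in R_d$. The limits of $E_d$ on different members of $R_d$ are different, and hence so are those of $M_d$.

Choose $j$ and a hypothesis space $\psi$ according to (2). Let $F$ consist of the finitely many exceptions in (2) and of all $f\in R_d$ on which the limit of $E_d$ is less than $j$. Then $F$ is finite. So is the set $H$ of all outputs of $M_d$ on members of $F$. Define
$$\chi_u=\begin{cases} g, & \text{if } u\in H \text{ and } M_d \text{ converges to } u \text{ on } g\in R_d,\\ \psi_{u_j}, & \text{if } u\notin H \text{ and } u=(e,u_0,\dots,u_e) \text{ with } e\ge j,\\ 0^\infty, & \text{otherwise.}\end{cases}$$
The first case is unambiguous and concerns only finitely many $u$. Hence $\chi$ is partial-recursive.

Let $f\in R_d$, and let $u$ be the limit of $M_d$ on $f$. If $u\in H$, then $\chi_u=f$. If $u\notin H$, then $f\notin F$, so the second case applies and $\chi_u=\psi_{u_j}=f$.

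Finally consider any output $u=M_d(f[n])$. If $\chi_u$ is total, it is admissible for both types. Otherwise the second case applies. Then $f\notin F$, and $\chi_u=\psi_{N_d^j(f[n])}$ is admissible by (2). □

The next result extends [18, Fact 28(2)], which treats finite cores.

**Corollary 9** *Let $J\in\{Cex,Total\}$ and $D\in extUniEx$. Suppose that for each $d\in D$ there are a recursive function $\beta$ and a $J$-learner for $R_d$ making at most $\beta(f(0))$ mind changes on each $f\in R_d$. Then $D\in extUniJ$. In particular, this holds if $R_d\in Ex_0$ for all $d\in D$.*

*Proof.* Let $A_0,A_1,\dots$ be an effective list of all IIMs. The machine $N^{\langle i,k\rangle}$ ignores $d$. On input $f[n]$ it calls $l\le n$ *available* if

- the computations of $\tau_k(f(0))$ and of $A_i(f[0]),\dots,A_i(f[l])$ each return a number within $n$ steps, and
- the sequence $A_i(f[0]),\dots,A_i(f[l])$ contains at most $\tau_k(f(0))$ mind changes.

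It returns $1+A_i(f[l])$ for the largest available $l$, and $0$ if there is none.

The largest available $l$ does not decrease as $n$ grows, so this machine converges on every function. Suppose $A_i$ is a $J$-learner for $R_d$ with respect to $\psi$ and obeys the bound $\beta=\tau_k$. Then the largest available $l$ tends to infinity on each $f\in R_d$. So $N^{\langle i,k\rangle}_d$ is a $J$-learner for $R_d$ with respect to the numbering $0^\infty,\psi_0,\psi_1,\dots$, and Theorem 8 applies.

For the last assertion, replace the outputs '?' of an $Ex_0$-learner by a program for $0^\infty$. This gives a $Total$-learner with at most one mind change. □

## 5 Strong separation results

We first state the results and discuss their sharpness. The proofs follow afterwards.

**Theorem 10** *For every $J\in\mathbb I\setminus\{Bc,Bc^*\}$ there is a description set $D_J$ with the following properties.*

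*(1) $D_J$ is recursive, and $R_d\in J\cap Total\cap Ex_1$ for all $d\in D_J$.*

*(2) For every $I\in\mathbb I$ with $I\setminus J\neq\emptyset$, every model $X$ and every $D\in XI$,*
$$D\cup D_J\in XI\setminus extUniJ .$$

*(3) Each core described by $D_J$ has at most two elements if $J\in\{Cons,Conf,Ex\}$, and at most $m+2$ elements if $J=Ex_m$.*

*(4) If $J\in\{Cex,Total\}$, each core described by $D_J$ contains at most one function outside $FS$. Moreover, it has a $Total$-learner making at most $\beta(f(0))$ mind changes on every function $f$, for some limiting recursive $\beta$.*

*For $J=Ex_m$, cores of at most two elements suffice if the case $(X,I)=(resUni,Total)$ is omitted from (2).*

Taking $J=Cex$ and $J=Total$ answers the question of [18].

**Corollary 11** *Both $resUniEx\setminus extUniCex$ and $resUniCex\setminus extUniTotal$ contain recursive sets which describe only $Total$-learnable classes. In particular, both separations in*
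$$extUniTotal\subset extUniCex\subset extUniEx$$
*are non-trivial and strong.*

Theorem 10 is sharp in several respects.

- By Lemma 5, $J=Bc$ has to be excluded.
- By Corollary 9, "limiting recursive" in (4) cannot be replaced by "recursive". Nor can $Ex_1$ in (1) be replaced by $Ex_0$ when $J\in\{Cex,Total\}$.
- The bound two in (3) is optimal, because a constant meta-IIM learns all singleton cores in the extended model.
- The bound $m+2$ is optimal by [18, Fact 26]: a set in $resUniTotal$ whose cores have at most $m+1$ elements belongs to $resUniEx_m$.

If only $UniJ$ has to be defeated, singletons suffice. For a single pair $(I,J)$ and an r.e. witness this is [18, Theorem 24]. The point of the next theorem is that one set serves all $I$. Its exception is forced by the fact just quoted.

**Theorem 12** *For every $J\in\mathbb I\setminus\{Bc^*\}$ there is a recursive set $S_J$ describing only singletons such that*
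$$D\cup S_J\in XI\setminus UniJ$$
*whenever $I\setminus J\ne\emptyset$ and $D\in XI$, unless $(X,I,J)=(resUni,Total,Ex_m)$ for some $m$.*

Call $\{I\in\mathbb I\mid D\in XI\}$ the *$X$-profile* of $D$. Pairwise separations leave open whether learnability under several types jointly implies learnability under a further one. The last theorem shows that there are no such implications beyond Lemma 5.

**Theorem 13** *Let $X$ be a model and $\emptyset\ne\mathcal U\subseteq\mathbb I$.*

*(1) $\mathcal U$ is the $X$-profile of a set describing only $Bc$-learnable classes iff $\mathcal U$ is upward closed under $\le_X$. In that case the set can be chosen recursive, with all cores in $Total\cap Ex_1$.*

*(2) For upward closed $\mathcal U$ all cores can moreover be chosen finite, unless $X=extUni$, $Ex\in\mathcal U$ and $Total\notin\mathcal U$. In this exceptional case some core must lie outside $Ex_0$.*

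By Fact 2, every $I$ with $I\setminus J\ne\emptyset$ is reached through the inclusions $(*)$ from an entry in row $J$ of the following table. So learnability has to be verified for these entries only.

| $J$ | types to be verified |
|---|---|
| $Cex$ | $Ex_1,\ Cons$ |
| $Total$ | $Ex_1,\ Cons,\ Cex$ |
| $Cons$ | $Ex_1,\ Conf,\ Cex$ |
| $Conf$ | $Ex_1,\ Cex$ |
| $Ex_m$ | $Ex_{m+1},\ Cons,\ Cex,\ Total$ |
| $Ex$ | $Bc$ |
| $Bc$ | $Bc^*$ |

*Modules.* All constructions have a common form. A *module* is an algorithm whose inputs are a program for an IIM $M$, a *label* $c$, and possibly a program for a hypothesis space $\psi$. A run is *informed* if $\psi$ is supplied, and *blind* otherwise.

A run consists of infinitely many steps. It enumerates a partial function $t$, the *trunk*, which initially is the sequence $(c)$ and receives only the values $0$ and $1$ afterwards. In each step it also *offers* finitely many functions from $FS$, all with value $c$ at $0$. The *yield* $Y$ of the run consists of the functions offered in infinitely many steps, together with $t$ if $t$ is total.

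The instruction "offer $g$ until …" starts a *wait* of at least one step. In each of its steps $g$ is offered, and a dovetailed search for the stated event is advanced.

The *standard numbering* $\eta$ of a run is given by $\eta_{2c}=t$ and
$$\eta_{2\ulcorner g\urcorner+1}(y)=g(y)\quad\text{if $g$ is offered in some step } s\ge y .$$
All other values are undefined. Its core is $Y$. The *standard learner* is
$$L(f[n])=\begin{cases}2f(0),&\text{if }2\notin\{f(1),\dots,f(n)\},\\ 2\ulcorner f[n]0^\infty\urcorner+1,&\text{otherwise.}\end{cases}$$
If $t$ is total, all hypotheses of $L$ on $t$ are correct with respect to $\eta$.

Runs are divided into *rounds*. Unless stated otherwise, the trunk at the start of a round is a finite sequence $\sigma$, and we put $x=|\sigma|$. All functions offered in the round extend $\sigma$, and completing the round lengthens the trunk. A function offered in infinitely many rounds therefore extends arbitrarily long initial segments of $t$. Hence:

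(†) *If infinitely many rounds are completed, then $t$ is total and $Y=\{t\}$.*

We begin with $Cex$ and $Total$, and first defeat a single hypothesis space.

**Lemma 14** *For $J\in\{Cex,Total\}$ there is a module whose informed runs offer a single fixed function in each wait, have a singleton yield $\{f\}$, and satisfy the following.*

*(1) If only finitely many rounds are completed, then $f$ is the function offered in the last wait, and $M$ does not $J$-learn $f$ with respect to $\psi$.*

*(2) If infinitely many rounds are completed, then $M$ does not converge on $f$.*

*(3) $L$ learns $f$ with respect to the standard numbering under all types in row $J$.*

*Proof.* A round proceeds as follows.

(a) If $J=Total$, put $t(x+1)=1$ and leave $t(x)$ undefined. For either $J$, offer $b=\sigma20^\infty$ until $M(\sigma)\!\downarrow=h$ and an argument $y$ is found such that $\psi_h(y)$ is defined and

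- $y=x$, in case $J=Total$;
- $y\ge x$, or else $y<x$ and $\psi_h(y)\ne\sigma(y)$, in case $J=Cex$.

(b) Extend $t$ by values in $\{0,1\}$ to a finite sequence $\rho$ with $|\rho|>\max(x,y)$ and $\rho(y)\ne\psi_h(y)$. This is possible because $t(y)$ is still undefined or already differs from $\psi_h(y)$.

(c) Offer $\rho0^\infty$, appending one $0$ to $t$ per step, until an initial segment $\rho'$ of the current trunk is found with $|\rho'|>x$ and $M(\rho')\!\downarrow\ne h$. This completes the round.

*ad (1).* Suppose a wait (a) never ends. Then $Y=\{b\}$. If $M$ returns no number on $\sigma$, it does not learn $b$. Otherwise its hypothesis $h$ on $\sigma\subset b$ is inadmissible. Indeed, $\psi_h(x)$ is undefined if $J=Total$, and $\psi_h\subseteq\sigma\subset b$ if $J=Cex$.

Suppose a wait (c) never ends. Then $t=\rho0^\infty$ and $Y=\{t\}$. Beyond $\sigma$, the machine $M$ returns no number other than $h$ on $t$. But $\psi_h(y)\ne t(y)$.

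*ad (2).* By (†), $Y=\{t\}$. Each round provides initial segments $\sigma\subset\rho'$ of $t$ on which $M$ returns different numbers, and $|\sigma|$ tends to infinity.

*ad (3).* This is clear if $f=t$. Otherwise $f=b=\sigma20^\infty$ for the last round. On the initial segments of $\sigma$, the learner $L$ returns the index of $t$, which is consistent because $\sigma\subseteq t$. It then changes its mind once, to a correct index. If $J=Total$, its first hypothesis has the wrong value $t(x+1)=1\ne b(x+1)$. □

One could now run this module against all hypothesis spaces side by side. But the core might then contain infinitely many total trunks outside $FS$, and there would be no reason for it to be $J$-learnable.

The remedy lies in Lemma 14(2). A run with infinitely many rounds defeats *all* hypothesis spaces, so it may cancel all runs of lower priority. The restarting mechanism we use for this is the usual one from priority arguments, cf. [13].

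**Lemma 15** *Let $J\in\{Cex,Total\}$. From a program for an IIM $M$ one can compute a program for a numbering $\eta$ whose core $R$ satisfies the following.*

*(1) $M$ is not a $J$-learner for $R$ with respect to any hypothesis space.*

*(2) $L$ learns $R$ with respect to $\eta$ under all types in row $J$.*

*(3) $R$ has the properties stated in Theorem 10(4).*

*Proof.* For all $n,k$, consider the run of the module of Lemma 14 with machine $M$, label $\langle n,k\rangle$ and hypothesis space $\varphi^n$. Call $n$ its *level*.

*Construction of $\eta$.* At time $s=\langle n,j\rangle$, let $k$ be the total number of rounds completed so far by runs of levels less than $n$. Perform the next step of the run with label $\langle n,k\rangle$.

Let $\eta_{2c}$ be the trunk of the run with label $c$, as far as it is ever enumerated. Let $\eta_{2\ulcorner g\urcorner+1}(y)=g(y)$ if $g$ is offered at some time $s\ge y$, and leave this value undefined otherwise. *End construction of $\eta$.*

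Call a run *permanent* if infinitely many of its steps are performed. Any other run enumerates a finite trunk and makes finitely many offers. Moreover, a function $g$ can be offered only by the run with label $g(0)$. So $R$ is the union of the yields of the permanent runs. Each of these contributes one function, whose value at $0$ is its label. Assertion (2) now follows from Lemma 14(3).

Let $r_n\le\infty$ be the total number of rounds completed at level $n$. If $r_0+\dots+r_{n-1}$ is finite, the number $k$ used at level $n$ stabilizes. Then only finitely many runs of level $n$ are started, and exactly one of them is permanent. If the sum is infinite, $k$ tends to infinity and no run of level $n$ is permanent.

*Case A. All $r_n$ are finite.* Every level $n$ has a permanent run, which completes only finitely many rounds. By Lemma 14(1), it contributes a function in $FS$ which $M$ does not $J$-learn with respect to $\varphi^n$. Every hypothesis space is some $\varphi^n$, so (1) holds. Also $R\subseteq FS$.

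Define an IIM $N$ as follows. On $f[s]$ it returns $\ulcorner g\urcorner$, where $g$ is the function last offered up to time $s$ by the run with label $f(0)$. If there has been no such offer, it takes $g=0^\infty$.

Each run enters only finitely many waits. So $N$ converges on every $f$, and its number of mind changes is a limiting recursive function of $f(0)$. By Lemma 14(1), $N$ is a $Total$-learner for $R$ with respect to the canonical enumeration of $FS$. This proves (3).

*Case B. Some $r_n$ is infinite.* Take the least such $n$. Exactly the levels $0,\dots,n$ have permanent runs. Those of the levels below $n$ contribute functions in $FS$.

The finitely many non-permanent runs started at level $n$ complete finitely many rounds, so the permanent run of level $n$ completes infinitely many. By Lemma 14(2), $M$ does not converge on the function it contributes. This proves (1).

The core consists of $n+1$ functions with distinct values at $0$, at most one of which lies outside $FS$. A finite table indexed by $f(0)$ gives a $Total$-learner without mind changes. This proves (3). □

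The remaining types need only finite cores. The diagonalizations below adapt known ones. The test of $\sigma,\sigma0,\sigma1$ follows the proof of [18, Theorem 24], the moving gap for $Ex$ is due to Case and Smith [6], and the forcing of $m$ mind changes follows [18, Theorem 20]. They are arranged here so that a whole row of the table is served at once. From now on the label is $0$.

**Lemma 16** *For $J\in\{Cons,Conf,Ex\}\cup\{Ex_m\mid m\ge0\}$ there is a module, uniformly in $m$, with the following properties.*

*(1) A blind run yields at most two functions, and $M$ does not $J$-learn the yield with respect to any hypothesis space.*

*(2) An informed run yields one function, and $M$ does not $J$-learn it with respect to $\psi$.*

*(3) A numbering with core $Y$ can be computed from the inputs. With respect to it, an IIM depending only on $J$ learns $Y$ under all types in row $J$ other than $Total$.*

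*(4) For $J=Ex_m$ we have $Y\subseteq FS$, and the IIM in (3) does not depend on $m$. There is also a variant of the blind run which satisfies (1) with the bound $m+2$ in place of two, and (3) with $Total$ included.*

*Proof.* We use one more instruction. Suppose $h=M(\sigma)$ has been computed, and $f_0,f_1\in FS$ satisfy $f_a(x)=a$. In a blind run, to *offer the pair* $(f_0,f_1)$ means to offer both functions. In an informed run it means to offer $f_0$ as long as a simulation of $\psi_h(x)$ has not produced the value $0$, and to offer $f_1$ from then on.

Suppose a pair is offered forever. Let $\psi$ be the given hypothesis space if the run is informed, and an arbitrary one if it is blind. Then:

(‡) *Either $\psi_h(x)$ is undefined or non-zero and $f_0$ is offered forever, or $\psi_h(x)=0$ and $f_1\in Y$. In both cases $\psi_h\ne f_a$ for some $f_a\in Y$.*

***The types $Cons$ and $Conf$.*** Let $b_a=\sigma a20^\infty$ for $a\in\{0,1\}$. A round proceeds as follows.

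(a) Put $t(x+1)=0$ and leave $t(x)$ undefined. Offer $b_0$ until $M(\sigma)\!\downarrow=h$ and $M(\sigma0)\!\downarrow$. Then offer $b_1$ until $M(\sigma1)\!\downarrow$.

(b) If $M(\sigma a)\ne h$ for some $a\in\{0,1\}$, put $t(x)=a$ for the least such $a$ and complete the round.

(c) Otherwise $M(\sigma0)=M(\sigma1)=h$.

- If $J=Cons$, offer the pair $(b_0,b_1)$ forever.
- If $J=Conf$, put $t(x)=0$ and offer the pair $(\sigma0^\infty,b_1)$. Append a $0$ to $t$ in each step in which $\sigma0^\infty$ is offered. Complete the round when an initial segment $\rho'$ of the current trunk is found with $|\rho'|>x$ and $M(\rho')\!\downarrow\neq h$.

If all rounds are completed, then $Y=\{t\}$ and $M$ does not converge on $t$. If a wait in (a) never ends, then $Y$ is $\{b_0\}$ or $\{b_1\}$, and $M$ returns no number on some initial segment of this function.

Suppose (c) never ends. Then $Y$ consists of both members of the pair in a blind run, and of one member in an informed run. We apply (‡).

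For $J=Cons$, the hypothesis $h=M(\sigma a)$ is inconsistent with $\sigma a$ for some $b_a\in Y$. For $J=Conf$, the first alternative of (‡) gives $t=\sigma0^\infty\in Y$ and $\psi_h\ne t$, while $M$ returns no number other than $h$ on $t$ beyond $\sigma$. In the second alternative, $b_1\in Y$ and $h=M(\sigma1)$ violates conformity at $x$. This proves (1) and (2).

For (3), use $L$ and the standard numbering. A member of $Y$ other than $t$ is a function $b_a$ of the last round. On the initial segments of $\sigma a$, the learner $L$ returns the index of $t$. Afterwards it returns a fixed correct index. Since $t(x+1)=0\ne2=b_a(x+1)$, it is an $Ex_1$- and a $Cex$-learner. If $J=Cons$, then $t(x)$ is undefined and $\sigma\subseteq t$, so it is a $Conf$-learner as well.

***The type $Ex$.*** Let $f_a=\sigma a0^\infty$. During a round $t(x)$ stays undefined. In each step we put $t(y)=0$ for the least $y>x$ at which $t$ is undefined.

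Offer $f_0$ until $M(\sigma)\!\downarrow=h$. Then offer the pair $(f_0,f_1)$ until $a\in\{0,1\}$ and $k$ are found such that $M(\sigma a0^k)\!\downarrow\neq h$ and $t(x+1),\dots,t(x+k)$ are already defined. Put $t(x)=a$ and complete the round.

If all rounds are completed, then $Y=\{t\}$ and $M$ does not converge on $t$. If the first wait of a round never ends, then $Y=\{f_0\}$ and $M$ returns no number on $\sigma$. If the second never ends, $M$ returns no number other than $h$ on $f_0$ or $f_1$ beyond $\sigma$, and (‡) applies. This proves (1) and (2).

For (3), define a numbering $\zeta$ indexed by finite sequences. To compute $\zeta_\rho(y)$, search for a step $s\ge y$ in which an extension of $\rho$ is offered. Once it is found, return $\rho(y)$ if $y<|\rho|$, and $t(y)$ otherwise.

Suppose all rounds are completed. In all late rounds, the offered functions extend $\rho$ iff $\rho\subset t$. So $\zeta_\rho$ is total iff $\rho\subset t$, and then $\zeta_\rho=t$.

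Suppose instead that there is a last round. Then $t$ is undefined exactly at $x$, and eventually exactly the members of $Y$ are offered. So $\zeta_\rho$ is total iff $|\rho|>x$ and $\rho\subset f$ for some $f\in Y$, and then $\zeta_\rho=f$.

In both cases $\zeta$ has core $Y$, and the IIM $f[n]\mapsto f[n]$ is a $Bc$-learner for $Y$ with respect to $\zeta$.

***The type $Ex_m$.*** Here the trunk is never extended, and we keep track of sequences $\sigma_r$ instead. In round $0$, offer $0^\infty$ until $k\ge1$ is found with $M(0^k)\!\downarrow$, and put $\sigma_1=0^k$.

In round $r$, for $1\le r\le m+1$, let $\sigma=\sigma_r$, $x=|\sigma|$, $h=M(\sigma)$ and $f_a=\sigma a0^\infty$. Offer the pair $(f_0,f_1)$. If $r\le m$, do so until $a\in\{0,1\}$ and $k$ are found with $M(\sigma a0^k)\!\downarrow\ne h$, and put $\sigma_{r+1}=\sigma a0^k$. Round $m+1$ lasts forever.

If round $0$ never ends, then $Y=\{0^\infty\}$ and $M$ returns no number on this function. Otherwise consider the last round $r$. If $M$ is an $Ex_m$-learner for $f_a$, it converges to $h$ on $f_a$. For $r\le m$ this holds because the search fails. For $r=m+1$ it holds because $M$ has already made at least $m$ mind changes on $\sigma$. Now (‡) gives (1) and (2).

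Only finitely many functions are ever offered. They take values in $\{0,1\}$ and have at most $m+1$ ones each. For $g\in FS$, put $\xi_{\ulcorner g\urcorner}(y)=g(y)$ if

- $g$ is offered in some step $s\ge y$, or
- some offered function has the value $1$ at an argument $\geq y$.

All other values are undefined. The second clause concerns only finitely many $y$, so $\xi$ has core $Y$.

Let $T(f[n])=\ulcorner f[n]0^\infty\urcorner$. On $f\in Y$ this IIM converges to a correct $\xi$-index with at most $m+1$ mind changes. If $T(f[n])$ is incorrect, then $f(z)=1$ for some $z>n$. Hence $\xi_{T(f[n])}$ is defined on $0,\dots,z$, extends $f[n]$, and has the wrong value $0$ at $z$. So $T$ is also a $Cons$- and a $Cex$-learner. This proves (3).

For the variant in (4), change the blind run so that a function, once offered, is offered in all later steps. The yield can only grow, so $M$ still fails. The argument for (3) is unchanged.

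In each round $r\ge1$, the function $f_0$ has already been offered in the preceding round. So the yield has at most $m+2$ elements. Every function $f_1[n]0^\infty$ equals $f_1$ or $f_0[n]0^\infty$. By induction on the rounds, the yield is therefore closed under $f\mapsto f[n]0^\infty$. Hence all hypotheses of $T$ on the yield are total. □

Two simple constructions remain. The first combines the diagonalization of [18, Example 16] with hypotheses in the style of Harrington's $Bc^*$-learner [6].

**Lemma 17** *From a program for $M$ one can compute numberings $\eta'$ and $\eta''$ with singleton cores such that*

*(1) $M$ does not $Bc$-learn the core of $\eta'$ with respect to $\tau$, but a fixed IIM $Bc^*$-learns it with respect to $\eta'$;*

*(2) $M$ does not $Total$-learn the core of $\eta''$ with respect to $\eta''$, but a fixed IIM $Ex_0$-learns it with respect to $\eta''$.*

*Proof. ad (1).* In each round offer $\sigma0^\infty$ until $k$ is found with $M(\sigma0^k)\!\downarrow$ and $\tau_{M(\sigma0^k)}(x+k)=0$. Then extend $t$ to $\sigma0^k1$ and complete the round.

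If a wait never ends, then $Y=\{\sigma0^\infty\}$ and $M$ has no correct hypothesis beyond $\sigma$. Otherwise $Y=\{t\}$ and $M$ errs infinitely often on $t$.

Define functions $\theta_n$ as follows. Leave $\theta_n(0)$ undefined. For $y>0$, let $\theta_n(y)=t(y)$ if more than $n$ rounds are completed within $y$ steps, and $\theta_n(y)=0$ otherwise. Let $\eta'$ interleave $\theta$ with the standard numbering. Its core is $Y$.

If all rounds are completed, then $\theta_n=^*t$ for all $n$. Otherwise $\theta_n=^*0^\infty=^*\sigma0^\infty$ for almost all $n$. So it suffices to return the index of $\theta_n$ on $f[n]$.

*ad (2).* Offer $0^\infty$ until $M$ returns $2\ulcorner0^\infty\urcorner+1$ on the sequence $(0)$. Then offer $010^\infty$ forever. Let $\eta''$ be the standard numbering. It has exactly one index of a total function, and $M$ does not return that index on $(0)$. An $Ex_0$-learner returns '?' on $f[0]$ and $2\ulcorner f[1]0^\infty\urcorner+1$ afterwards. □

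We now apply Lemma 6, where $k$ names one of the constructions above (including the parameter $m$) and $e$ is the program for $M$. This turns each construction into a recursive description set.

*Proof of Theorem 10.* Let $D_J$ be the set obtained

- from Lemma 15, if $J\in\{Cex,Total\}$;
- from the blind runs of Lemma 16, if $J\in\{Cons,Conf,Ex\}$;
- from the variant in Lemma 16(4), if $J=Ex_m$.

Assertions (1), (3) and (4) follow from these lemmas, since finite classes belong to every type.

Let $M$ be any meta-IIM. By Lemma 6(2), some $d\in D_J$ describes the numbering built against $M_d$. Then $M_d$ is not a $J$-learner for $R_d$ with respect to any hypothesis space. Hence no superset of $D_J$ belongs to $extUniJ$.

The learners provided by the lemmas do not depend on $d$. So $D_J\in resUniI$ for every $I$ in row $J$, and thus for every $I$ with $I\setminus J\neq\emptyset$. Consequently $D_J\in XI$ in each model, and Lemma 7 gives (2).

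For the final assertion, use the unmodified blind runs for $Ex_m$. Only $I=Total$ needs a further argument. All cores are contained in $FS$, so translating the outputs of $T$ into $\tau$-programs for the corresponding functions in $FS$ shows membership in $UniTotal$. □

*Proof of Theorem 12.* For $J\ne Bc$, let $S_J$ be obtained from the informed runs of Lemma 14 or Lemma 16 with $\psi=\tau$ and label $0$. For $J=Bc$, use Lemma 17(1).

All cores are singletons, and Lemma 6(2) gives $S_J\notin UniJ$. The positive assertions follow as in the preceding proof, with its last paragraph covering $(I,J)=(Total,Ex_m)$. □

*Proof of Theorem 13. ad (1).* Upward closure is necessary by Lemma 5.

Conversely, let $\mathcal U\neq\emptyset$ be upward closed. It contains $Bc^*$, and also $Bc$ if $X=extUni$. For each $J\notin\mathcal U$ we choose a recursive set $W_J\notin XJ$ which belongs to $XI$ whenever $I\not\le_XJ$.

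- For $X=Uni$, take $W_J=S_J$.
- For $X=resUni$, take $W_J=D_J$ if $J=Ex_m$. If $J=Total$, take the set obtained from Lemma 17(2). It lies in $resUniEx_0$, so by Lemma 5 it lies in $resUniI$ for all $I\ne Total$. Otherwise take $W_J=S_J$.
- For $X=extUni$, take $W_J=D_J$. The only requirement not covered by Theorem 10 is that $D_{Cons}$ and $D_{Conf}$ belong to $extUniTotal$. This follows from Corollary 9, since both sets lie in $extUniEx$ and describe finite classes.

Put $D=\bigcup_{J\notin\mathcal U}W_J$. Then $D\notin XJ$ for $J\notin\mathcal U$, and all cores lie in $Total\cap Ex_1$.

Let $I\in\mathcal U$. By upward closure, every $W_J$ belongs to $XI$. If $\mathbb I\setminus\mathcal U$ is finite, then $D$ is recursive, and $D\in XI$ by Lemma 7.

Otherwise $\mathcal U$ contains no type $Ex_m$. The union of all sets $W_{Ex_m}$ is recursive by Lemma 6(3). It belongs to $X\,Total$ and to $X\,Cons$, because the learner $T$ (translated into $\tau$ if $X=Uni$) does not depend on $m$. By $(*)$ it belongs to $XI$. The finitely many remaining sets $W_J$ are added by Lemma 7. So $D$ is recursive and has profile $\mathcal U$.

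*ad (2).* Infinite cores were used only when $X=extUni$ and $Total$ or $Cex$ lies outside $\mathcal U$. In either case $Total\notin\mathcal U$.

If also $Ex\notin\mathcal U$, then $\mathcal U=\{Bc,Bc^*\}$. This is the profile of $D_{Ex}$, whose cores are finite. If $Ex\in\mathcal U$, Corollary 9 shows that every set with profile $\mathcal U$ describes a core outside $Ex_0$. □

## 6 Conclusions

Demanding total or convergently incorrect hypotheses restricts uniform learning even if the hypothesis spaces are chosen freely and every target class admits such a learner. This closes the gap in the strong separation theorem for the extended model. The restriction disappears for classes whose learners obey a recursive mind change bound in the first datum, and it is already present when the bound is limiting recursive.

For each type $J$ below $Bc$, a single decidable set witnesses the strong separations from all types not contained in $J$, in all three models. Any given meta-learner for such a type can be extended to this set by one membership test and a call to a fixed IIM. In each model, the elementary inclusions of Lemma 5 are the only dependencies among the types considered.

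## References

[1] Balbach, F. (2003); Changing the Inference Type – Keeping the Hypothesis Space, *Proceedings of the 14th International Conference on Algorithmic Learning Theory*, LNAI 2842, Springer.

[2] Baliga, G.; Case, J.; Jain, S. (1999); The Synthesis of Language Learners, *Information and Computation* 152:16–43.

[3] Barzdin, J. (1974); Two Theorems on the Limiting Synthesis of Functions, *Theory of Algorithms and Programs*, Latvian State University 210:82–88 (in Russian).

[4] Blum, L.; Blum, M. (1975); Toward a Mathematical Theory of Inductive Inference, *Information and Control* 28:125–155.

[5] Case, J.; Chen, K.; Jain, S. (1992); Strong Separation of Learning Classes, *Journal of Experimental and Theoretical Artificial Intelligence* 4:281–293.

[6] Case, J.; Smith, C. (1983); Comparison of Identification Criteria for Machine Inductive Inference, *Theoretical Computer Science* 25:193–220.

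[7] Freivalds, R.; Kinber, E.; Wiehagen, R. (1995); How Inductive Inference Strategies Discover Their Errors, *Information and Computation* 118:208–226.

[8] Gold, E. M. (1967); Language Identification in the Limit, *Information and Control* 10:447–474.

[9] Jain, S.; Kötzing, T.; Stephan, F. (2012); Enlarging Learnable Classes, *Proceedings of the 23rd International Conference on Algorithmic Learning Theory*, Springer.

[10] Jantke, K. P. (1979); Natural Properties of Strategies Identifying Recursive Functions, *Elektronische Informationsverarbeitung und Kybernetik* 15:487–496.

[11] Osherson, D.; Stob, M.; Weinstein, S. (1988); Synthesizing Inductive Expertise, *Information and Computation* 77:138–161.

[12] Rogers, H. (1987); *Theory of Recursive Functions and Effective Computability*, MIT Press.

[13] Soare, R. (1987); *Recursively Enumerable Sets and Degrees*, Springer.

[14] Zeugmann, T.; Zilles, S. (2008); Learning Recursive Functions: A Survey, *Theoretical Computer Science* 397:4–56.

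[15] Zilles, S. (2001); On the Synthesis of Strategies Identifying Recursive Functions, *Proceedings of the 14th Annual Conference on Computational Learning Theory*, LNAI 2111, Springer, pp. 160–176.

[16] Zilles, S. (2001); On the Comparison of Inductive Inference Criteria for Uniform Learning of Finite Classes, *Proceedings of the 12th International Conference on Algorithmic Learning Theory*, LNAI 2225, Springer, pp. 251–266.

[17] Zilles, S. (2004); Separation of Uniform Learning Classes, *Theoretical Computer Science* 313:229–265.

[18] Zilles, S. (2005); Increasing the Power of Uniform Inductive Learners, *Journal of Computer and System Sciences* 70:510–538.
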